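# Is Low Dimensionality Necessary for Noise-Unconditional Flow Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

The success of generative models without noise conditioning is usually attributed to low-dimensional structure in the data. We prove that Flow Matching needs no such structure. For *every* distribution on $[-1,1]^d$, the ordinary Euler sampler, driven by the optimal noise-unconditional field for polynomially many steps, has per-pixel Wasserstein error $O(1/\sqrt{\log d})$. This rate is optimal. More generally, we determine the worst-case error over data in a symmetric convex body $K$, up to absolute constants: it is the reciprocal of the mean $K$-norm of a Gaussian vector. For datasets of up to $\exp(\sqrt d/\log d)$ points, the rate improves to $1/\sqrt d$. For Flow Matching, these results replace the accumulated error bound of Sun et al. (2025) by a distributional bound with no Lipschitz hypothesis, no hypothesis on the one-step error, and no product over steps. We also show that comparing distributions is unavoidable, since outputs with a shared seed can be far apart even for two data points.

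## 1 Introduction

A Flow Matching network normally receives a noisy image together with its noise level. Sun et al. (2025) found that the second input can be dropped at little cost. Their analysis culminates in a bound on the distance between the outputs $x_N$ and $x_N'$ of the conditional and unconditional samplers (their Statement 3):

$$
|x_N-x'_N|\le\sum_{i<N}|\eta_i|\,\delta_i\prod_{i<j<N}(\kappa_j+|\eta_j|L_j).\tag{1}
$$

Here $\kappa_i,\eta_i$ are sampler coefficients, $L_i$ is an assumed Lipschitz bound, and $\delta_i$ is an assumed bound on the difference between the two regression targets along the trajectory. Neither bound is proved for general data. When they are estimated numerically, the right side of (1) exceeds the norm of an image.

Later sampling guarantees are rigorous, but assume a small intrinsic dimension (Kadkhodaie et al., 2026) or a smooth data manifold (Lee et al., 2026). This leaves a natural question: what happens when we know only that pixel values are bounded?

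We show that bounded pixels suffice, with no change to the training objective or the sampler. The table lists the Wasserstein-1 error divided by $\sqrt d$, for $N\ge d^4$ steps. Each rate holds both against the data and against the output of the noise-conditional sampler. Here $B$ is the Euclidean unit ball, and all data lie in $\sqrt d\,B$.

| Support of the data | Worst-case error per pixel |
|---|---|
| The cube $[-1,1]^d$ | $\Theta(1/\sqrt{\log d})$ |
| A symmetric convex body $K$ with $B\subset K\subset\sqrt d\,B$ | $\Theta(1/\mathbb E\lVert\epsilon\rVert_K)$ |
| Within distance 1 of a subspace of codimension $d_\perp$ | $O(1/\sqrt{d_\perp})$ |
| Covered by $e^k$ unit balls, $1\le k\le d/2$ | $O\big(1/\sqrt d+(k/d)\log(ed/k)\big)$ |

The proof never compares the two regression targets and never estimates the posterior variance of the noise level. We show instead that the sampler, until it nears the data, spends essentially no more time in any region than the training paths do. Its error is then controlled by how *early* it arrives. If noise is much larger than data in some norm, early arrival is ruled out by a speed limit in that norm.

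## 2 Related Work

**Noise-Unconditional Models.** Kadkhodaie et al. (2026) analyze a stochastic sampler for data of covering entropy $k$. Their guarantee requires $d\gg k^3$, up to logarithms. It is in KL divergence and includes learning error, so ours does not imply it. Our per-pixel error vanishes whenever $k=o(d)$, and on the cube without any condition on $k$. Sahraee-Ardakan et al. (2026) compare the stability of different parameterizations. Helbling et al. (2026) bound the excess training loss for a spiked Gaussian model, reading time from the directions orthogonal to the data. We borrow their word *clock*, and our subspace clock is a version of their statistic.

**Autonomous Flows.** The closest work is that of Lee et al. (2026). For smooth positive densities on compact manifolds of codimension at least two, they prove that the unconditional flow gives exact samples if each trajectory is stopped when it hits the manifold. Our starting point is their divergence identity, Eq. (4) below. Related flux arguments underlie Poisson flows (Xu et al., 2022) and the transport problem of Beckmann (1952). The hitting time varies between trajectories, whereas the sampler of Sun et al. takes discrete steps and always stops at time one. We analyze that sampler, including for data of full dimension. Tracking densities through the Jacobians of discrete steps is a technique from the noise-conditional theory (Li et al., 2024).

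**Noise Level Estimation.** Shen (2026) finds minimax rates for estimating the noise level under covering or log-concavity assumptions. Kotekal (2024) obtains a logarithmic rate for variance estimation with bounded means. These results do not bound sampling error. Like Shen's construction, our lower bound uses a mixture of scales in which signal resembles noise.

## 3 Formulation

Throughout, $C,c>0$ denote absolute constants, and $d$ exceeds an absolute constant. The data distribution $\mu$ is supported in a compact set $S\subset\sqrt d\,B$. We write $|\cdot|$ for the Euclidean norm and $W_1$ for the corresponding Wasserstein distance. For a symmetric convex set $K$, let $\|z\|_K=\inf\{s>0:z\in sK\}$.

**Training Objective.** Draw $x\sim\mu$, $\epsilon\sim\mathcal N(0,I)$ and $t\sim\mathcal U[0,1]$ independently, and set

$$z=(1-t)x+t\epsilon,\qquad v=\epsilon-x=\frac{z-x}{t}.$$

Least-squares regression of $v$, with or without the input $t$, has the effective targets

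$$R(z|t)=\mathbb E[v\mid z,t],\qquad R(z)=\mathbb E[v\mid z].$$

As in the derivation of (1), we assume that the networks fit these targets.

Let $\varphi$ be the standard Gaussian density and $\varphi_{x,t}$ the density of $\mathcal N((1-t)x,t^2I)$. Then $z$ has density $p=\iint\varphi_{x,t}\,d\mu\,dt$. Conditional expectations are defined by Bayes' formula. On the null set where $p=\infty$, we put $R=0$.

**Sampling.** Let $h=1/N$ and $t_i=1-ih$. From $x_0=x_0'\sim\mathcal N(0,I)$, the two Euler samplers compute

$$
x_{i+1}=x_i-hR(x_i|t_i),\qquad x'_{i+1}=x'_i-hR(x'_i).\tag{2}
$$

The laws of $x_N$ and $x'_N$ are denoted $\mu_N$ and $\mu'_N$.

## 4 Analysis of the Noise-Unconditional Sampler

We first bound the sampling error by a quantity defined on the straight training paths (Sections 4.1 and 4.2). We then evaluate this quantity (Sections 4.3 and 4.4), and finally return to shared seeds (Section 4.5).

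### 4.1 Clocks

Fix a resolution $r\in[1,\sqrt d]$. A *clock* is a function $\theta\in C^2(\mathbb R^d)$ such that $\theta\le0$ on $S+rB$ and

$$
|\nabla\theta|\le d/r,\qquad\|\nabla^2\theta\|_{\rm op}\le d^2/r^2.\tag{3}
$$

A good clock reads about one on pure noise and advances at rate at most about one along training paths. The defect of the best clock is

$$
\Delta_r=\inf_\theta\Big\{\mathbb E\big(1-\theta(\epsilon)\big)_++\mathbb E\big(\nabla\theta(z)\cdot v-1\big)_+\Big\}.
$$

The choice $\theta=0$ gives $\Delta_r\le1$. Clocks are used only in the analysis; the sampler does not evaluate them.

### 4.2 Error at the End of Sampling

**Theorem 1 (Accumulated error without Lipschitz assumptions).** *For every $\mu$, every $r\in[1,\sqrt d]$ and every $N\ge1$,*

$$
W_1(\mu'_N,\mu)\le C\Big(\sqrt d\,\Delta_r+r+\frac{d^{7/2}}{Nr^2}\Big).
$$

*(Proof in Appendix A.)*

To see the mechanism, integrate a smooth Lipschitz function $f$ along the training paths:

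$$
\mathbb Ef(\epsilon)-\mathbb Ef(x)=\int\nabla f\cdot R\;p\,dz,\qquad\text{that is,}\qquad\operatorname{div}(pR)=\mu-\varphi.\tag{4}
$$

The sampler, stopped near $S$, satisfies nearly the same identity with its occupation measure in place of $p$. We show that this measure is essentially dominated by $p$. The two identities therefore differ only through the missing mass, which is the expected time left unused. The clock bounds that time.

The conditional sampler has only discretization error.

**Proposition 1 (Conditional sampler).** *For every $\mu$ and $N\ge2$, we have $W_1(\mu_N,\mu)\le Cd^{3/2}N^{-1/2}\log^2N$. (Proof in Appendix D.)*

This bound is $O(d^{-1/2}\log^2d)$ for $N\ge d^4$, and $O(d^{(1-\alpha)/2}\log^2 d)$ for $N\ge d^{2+\alpha}$ with $0<\alpha\le 1$. By the triangle inequality, **Theorems 2–4 below also hold with $W_1(\mu_N',\mu_N)$ in place of $W_1(\mu'_N,\mu)$.**

### 4.3 Bounded Data

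**Theorem 2 (Bounded pixels suffice).** *Let $\alpha\in(0,1]$ and $N\ge d^{2+\alpha}$. For every distribution $\mu$ on $[-1,1]^d$,*

$$
\frac{W_1(\mu'_N,\mu)}{\sqrt d}\le\frac{C_\alpha}{\sqrt{\log d}},
$$

*where $C_\alpha$ depends only on $\alpha$. (Proof in Appendix B.1.)*

The clock here consists of the largest pixels. Those of the noise have size about $\sqrt{\log d}$, and the data can shift them by at most one. The next theorem shows that this reasoning gives the exact order of the error.

**Theorem 3 (Sharp rate on convex bodies).** *Let $K$ be a symmetric convex body with $B\subset K\subset\sqrt d\,B$. For every $N\ge d^4$,*

$$
\frac{c}{\mathbb E\|\epsilon\|_K}\le\sup_{\mu(K)=1}\frac{W_1(\mu'_N,\mu)}{\sqrt d}\le\frac{C}{\mathbb E\|\epsilon\|_K}.
$$

*The lower bound is attained by a distribution that does not depend on $N$. (Proof in Appendices B.1 and C.)*

For the cube, $\mathbb E\|\epsilon\|_\infty\asymp\sqrt{\log d}$, so Theorem 2 is optimal and further steps cannot improve it. For $K=\sqrt d\,B$, the worst-case error per pixel is of constant order. Thus a bound on each pixel guarantees accuracy, while the same bound on the mean squared pixel does not.

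### 4.4 Structured Data

Low-dimensional structure makes the error decay faster.

**Theorem 4 (Subspaces and covering numbers).** *Let $N\ge d^4$.*

*(a) If $S$ lies within distance 1 of a linear subspace of codimension $d_\perp\ge1$, then $W_1(\mu'_N,\mu)\le C\sqrt{d/d_\perp}$.*

*(b) If $S$ is covered by $n$ unit balls and $k=\log(2n)\le d$, then*

$$W_1(\mu'_N,\mu)\le C\Big(1+\frac{k}{\sqrt d}\log\frac{ed}{k}\Big).$$

*(Proof in Appendix B.)*

In particular, the total Euclidean error is $O(1)$ for any dataset of at most $\exp(\sqrt d/\log d)$ images, with arbitrary weights and no separation assumption. This order is optimal, since a single point already incurs it (Appendix C.1).

### 4.5 Shared Seeds

Bound (1) uses one particular coupling of $\mu_N$ and $\mu'_N$. No result like Theorem 2 holds for that coupling.

**Theorem 5 (Same distribution, different images).** *Let $\mu$ give equal weight to $0$ and $(1,\dots,1)$, and let $N\ge d^4$. Then*

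$$W_1(\mu_N,\mu'_N)\le C,\qquad\text{but}\qquad\mathbb E|x_N-x'_N|\ge c\sqrt d.$$

*(Proof in Appendix E.)*

The choice between the two images is made in the first $O(1/\sqrt d)$ units of time. Over that period the unconditional sampler cannot tell its current state from a fresh seed. It assigns seeds to images differently, but in the correct proportions. On this dataset, the right side of (1) has mean at least $c\sqrt d$ for every valid choice of $L_i$ and $\delta_i$.

## 5 Discussion and Conclusion

Noise-unconditional Flow Matching is asymptotically accurate on all data with bounded pixels. The geometry of the data determines the rate, and on symmetric convex classes a single Gaussian average describes it.

The scope differs from that of (1) in two ways. We treat the Flow Matching Euler sampler with uniformly drawn training times, since the proof uses the same update map at every step. We also compare distributions, as Theorem 5 requires. Learning error is excluded, as in (1). The constants and step counts are not optimized, so the results are not numerical certificates at present image sizes. Reducing the number of steps and allowing approximate networks remain open.

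## Appendix A. Proof of the Accumulated Error Bound

Put $\zeta=\big||\epsilon|-\sqrt d\big|$. We use the following standard Gaussian facts:

- $\mathbb E\zeta^2\le2$ and $\mathbb P(|\epsilon|>2\sqrt d)\le e^{-d/2}$.
- $\operatorname{Var}f(\epsilon)\le L^2$ for $L$-Lipschitz $f$ (Poincaré's inequality).
- $\mathbb E|\epsilon-y|^{-4}\le\mathbb E|\epsilon|^{-4}\le C/d^2$ for fixed $y$ (Anderson's inequality).

Let $\psi_r$ be the product of $d$ copies of a fixed smooth probability density, rescaled to have support in $[-r/\sqrt d,r/\sqrt d]$. It is supported in $rB$, and $\int|\partial_u\psi_r|\le Cd/r$ for unit vectors $u$. Hence, if $f$ is $L$-Lipschitz, so is $f*\psi_r$, and

$$
|f*\psi_r-f|\le Lr,\qquad\|\nabla^2(f*\psi_r)\|_{\rm op}\le CLd/r.\tag{5}
$$

We identify densities with measures, and define

$$
\Phi(z)=z-hR(z),\qquad\beta=hd^3/r^2,
$$
$$
G=\{|z|\le13\sqrt d,\ \operatorname{dist}(z,S)>r\},\qquad G^+=\{|z|\le14\sqrt d,\ \operatorname{dist}(z,S)\ge r/2\}.
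$$

### A.1 Regularity of the Effective Target

**Lemma 1.** *For every $z$, we have $|R(z)|\le|z|+4\sqrt d$. The functions $p$ and $R$ are smooth off $S$. On $G^+$, we have $\mathbb E[t^{-4}\mid z]\le Cd^2/\operatorname{dist}(z,S)^4$ and*

$$
|\nabla\log p|\le Cd/r,\qquad\nabla^2\log p\succeq-(Cd/r^2)I,\qquad\|\nabla R\|_F\le Cd^{3/2}/r.
$$

*Proof.* Assume $p(z)<\infty$. This forces $\mu(\{z\})=0$, so $x\ne z$ almost surely under the posterior. Condition on $(z,x)$ and put $\rho=|z-x|$, $u=(z-x)/\rho$ and $\ell=|v|=\rho/t$. Then $\epsilon=x+\ell u$. Changing variables from $t$ to $\ell$ shows that $\ell$ has density proportional to

$$\ell^{d-2}\exp\big(-(\ell+u\cdot x)^2/2\big),\qquad\ell\ge\rho.\tag{6}$$

Since $|u\cdot x|\le\sqrt d$, its logarithmic derivative is at most $-1$ for $\ell\ge3\sqrt d$. So $\ell$ is stochastically dominated by $\max(\rho,3\sqrt d)$ plus an exponential variable of mean one. This proves the bound on $|R|$. On $G^+$ it gives $\mathbb E[|v|^4+|\epsilon|^4\mid z]\le Cd^2$, and the bound on $t^{-1}=\ell/\rho$.

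Near a point outside $S$, each $z$-derivative of $\varphi_{x,t}$, multiplied by any power of $1/t$, is bounded uniformly in $(x,t)$. We may therefore differentiate under the integral. Since $\nabla\log\varphi_{x,t}=-\epsilon/t$,

$$
\begin{aligned}
\nabla\log p&=-\mathbb E[\epsilon/t\mid z],\\
\nabla^2\log p&=\operatorname{Cov}(\epsilon/t\mid z)-\mathbb E[t^{-2}\mid z]\,I,\\
\nabla R&=\mathbb E[t^{-1}\mid z]\,I-\operatorname{Cov}(v,\epsilon/t\mid z).
\end{aligned}
$$

The remaining bounds follow by Cauchy–Schwarz. ∎

The first bound implies, for all $i\ge0$,

$$|x'_i|+4\sqrt d\le e^{ih}\big(|x_0|+4\sqrt d\big).\tag{7}$$

In particular, if $|x_0|\le2\sqrt d$ and $i\le N$, then $|x'_i|\le13\sqrt d$ and $|R(x'_i)|\le17\sqrt d$.

Equation (7) also gives $W_1(\mu'_N,\mu)\le C\sqrt d$. Theorem 1 is thus immediate if $\beta$ exceeds a small absolute constant $c_0$. From now on assume $\beta\le c_0$. Then $h\le\beta$, $17h\sqrt d\le r/4$, and $h\|\nabla R\|_F\le1/2$ on $G^+$.

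### A.2 Domination of the Occupation Measure

Set $T=0$ if $|x_0|>2\sqrt d$. Otherwise, let $T$ be the first index with $\operatorname{dist}(x'_i,S)\le r$, capped at $N$. The occupation measure

$$\nu=h\sum_{i=0}^{N-1}\mathbb P(x'_i\in\cdot\,,\ i<T)$$

is carried by $G$ and has mass $h\,\mathbb ET$.

**Lemma 2.** $\nu\le h\varphi+(1+C\beta)p\le h\varphi+2p$.

*Proof.* First, $\Phi$ is injective on $G$. If $\Phi(z)=\Phi(z')$, then $|z-z'|\le34h\sqrt d\le r/2$, so the segment joining them lies in $G^+$. Hence $|z-z'|=h|R(z)-R(z')|\le|z-z'|/2$, and $z=z'$.

For $z\in G$, the segment from $z$ to $\Phi(z)$ also lies in $G^+$. Lemma 1 gives

$$\log p(\Phi(z))\ge\log p(z)-hR\cdot\nabla\log p-C\beta h.$$

The power series of the logarithm gives $\log\det(I-M)\ge-\operatorname{tr}M-\|M\|_F^2$ whenever $\|M\|_F\le1/2$. Therefore

$$\log\det\nabla\Phi(z)\ge-h\operatorname{div}R-C\beta h.$$

Off $S$, identity (4) says $-\operatorname{div}R-R\cdot\nabla\log p=\varphi/p$. Adding the two inequalities and using $e^s\ge1+s$, we get

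$$p(\Phi(z))\det\nabla\Phi(z)\ge e^{-C\beta h}\big(p(z)+h\varphi(z)\big).$$

By change of variables, $\Phi_\#\big(1_G(p+h\varphi)\big)\le e^{C\beta h}p$.

Now let $\nu_n=h\sum_{i=1}^n\mathbb P(x'_i\in\cdot\,,\ i<T)$, with $\nu_0=0$. Then $\nu_n\le\Phi_\#\big(1_G(h\varphi+\nu_{n-1})\big)$, and induction gives $\nu_n\le e^{C\beta hn}p$. Since $\nu\le h\varphi+\nu_{N-1}$ and $c_0$ is small, the lemma follows. ∎

### A.3 Bound on Early Arrival

**Lemma 3.** *Let $\theta:\mathbb R^d\to\mathbb R$ be Borel, be $C^2$ near $G^+$, and satisfy (3) on $G^+$. Suppose $\theta\le\tau$ on $S+rB$, where $\tau\ge0$. Put $\Gamma(\theta)=\int_G(\nabla\theta\cdot R-1)_+\,p$. Then*

$$\mathbb E(1-hT-\tau)_+\le\mathbb E(1-\theta(\epsilon))_++2\Gamma(\theta)+C\beta+e^{-d/2}.$$

*Proof.* The event $T=N$ contributes nothing, and the event $|x_0|>2\sqrt d$ contributes at most $e^{-d/2}$. Outside these events, $\theta(x'_T)\le\tau$. Taylor's formula, with remainder at most $C\beta h$ per step, gives

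$$\theta(x_0)-\tau\le hT+h\sum_{i<T}\big(\nabla\theta(x_i')\cdot R(x'_i)-1\big)_++C\beta.$$

The middle term on the right has expectation at most $\int(\nabla\theta\cdot R-1)_+\,d\nu$. By Lemma 2, this is at most $2\Gamma(\theta)+17hd^{3/2}/r\le2\Gamma(\theta)+17\beta$. Rearranging and taking expectations proves the claim. ∎

### A.4 Proof of Theorem 1

Let $\lambda=1-h\,\mathbb ET$. Jensen's inequality gives $\Gamma(\theta)\le\mathbb E(\nabla\theta(z)\cdot v-1)_+$. Lemma 3 with $\tau=0$ therefore yields

$$\lambda\le2\Delta_r+C\beta+e^{-d/2}.\tag{8}$$

Let $f=f_0*\psi_r$, where $f_0$ is 1-Lipschitz. By Taylor's formula and (5),

$$\Big|\mathbb Ef(x_0)-\mathbb Ef(x'_T)-\int\nabla f\cdot R\,d\nu\Big|\le Chd^2/r\le C\beta.$$

Subtracting (4),

$$|\mathbb Ef(x'_T)-\mathbb Ef(x)|\le\int|R|\,d|p-\nu|+C\beta.$$

By Lemma 2, the total mass of $|p-\nu|$ is $\lambda+2(\nu-p)_+(\mathbb R^d)\le\lambda+C\beta$. On $13\sqrt d\,B$ we have $|R|\le17\sqrt d$. Outside this ball $\nu$ vanishes, and the integral of $|R|p$ is at most $\mathbb E[|v|;\,|\epsilon|>2\sqrt d]\le C$.

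Finally, (7) gives $\mathbb E|x'_N-x'_T|\le17\sqrt d\,\lambda+C$. Since $|f-f_0|\le r$, we obtain

$$|\mathbb Ef_0(x'_N)-\mathbb Ef_0(x)|\le C\big(r+\sqrt d\,(\lambda+\beta)\big).$$

Insert (8) and take the supremum over $f_0$. Kantorovich–Rubinstein duality completes the proof. ∎

## Appendix B. Construction of Clocks

### B.1 Clocks from Norms

**Lemma 4.** *Let $K$ be a closed symmetric convex set containing $S$ and $rB$, with $m=\mathbb E\|\epsilon\|_K>0$. Then $\Delta_r\le7/m$, and*

$$W_1(\mu'_N,\mu)\le C\Big(\frac{\sqrt d}{m}+\frac{d^{7/2}}{Nr^2}\Big).$$

*Proof.* For the first claim we may assume $m\ge1$. The seminorm $\|\cdot\|_K$ is $(1/r)$-Lipschitz and is at most 2 on $S+rB$. By (5),

$$\theta=\big(\|\cdot\|_K*\psi_r-3\big)/m$$

is a clock, and $\theta(\epsilon)\ge(\|\epsilon\|_K-4)/m$. Convolution preserves the Lipschitz constant with respect to $\|\cdot\|_K$, so

$$\nabla\theta(z)\cdot v\le\|v\|_K/m\le(\|\epsilon\|_K+1)/m.$$

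Poincaré's inequality gives $\mathbb E\big|\|\epsilon\|_K-m\big|\le1$. The two terms of the defect are thus at most $5/m$ and $2/m$.

For the second claim, apply Theorem 1 and note that $m\le\mathbb E|\epsilon|/r$ implies $r\le\sqrt d/m$. ∎

**Upper bound in Theorem 3.** Apply Lemma 4 with $S=K$ and $r=1$. ∎

**Theorem 4(a).** Let $V$ be the subspace, and take $K=V+B$ and $r=1$. Then $\|z\|_K=\operatorname{dist}(z,V)$, so $m\ge c\sqrt{d_\perp}$. ∎

**Theorem 2.** By enlarging $C_\alpha$, we may assume that $d$ is large in terms of $\alpha$. Take $S=[-1,1]^d$, $r=d^{1/2-\alpha/3}$ and $K=S+rB$. Choose $M=\lceil r^2\rceil$ disjoint blocks of $\lfloor d/M\rfloor$ coordinates, and define the seminorm

$$F(z)=\frac1M\sum_{\text{blocks }J}\ \max_{i\in J}|z_i|.$$

We have $F\le1$ on $S$, and $F(z)\le|z|/\sqrt M\le1$ on $rB$. Hence $\|\cdot\|_K\ge F/2$. The expected maximum of $n$ independent standard Gaussians is at least $c\sqrt{\log n}$, so $m\ge c\sqrt{\alpha\log d}$. Also $d^{7/2}/(Nr^2)\le d^{1/2-\alpha/3}$. Lemma 4 gives the result. ∎

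### B.2 Clocks from Coverings

We prove Theorem 4(b), with $r=1$. Let $y_1,\dots,y_n$ be the centers of the balls. Define

$$\theta_0(z)=\min_i\operatorname{dist}(z,\mathbb Ry_i),\qquad\theta=(\theta_0*\psi_1-3)/\sqrt d.$$

Since $\theta_0$ is 1-Lipschitz and at most 2 on $S+B$, the function $\theta$ is a clock.

Let $P_{ij}$ be the orthogonal projection onto $\operatorname{span}(y_i,y_j)$, and put $\xi=\max_{i,j}|P_{ij}\epsilon|$. From $\mathbb Ee^{|P_{ij}\epsilon|^2/4}\le2$ we get $\mathbb E\xi^2\le4\log(2n^2)\le8k$. Consider the event

$$\mathcal E=\big\{\zeta\le\sqrt d/4,\quad\xi\le\sqrt d/4,\quad8/\sqrt d\le t\le1-k/d\big\}.$$

Its complement has probability at most $C(d^{-1/2}+k/d)$. Both integrands of the defect are always at most $2+\zeta/\sqrt d$. The complement therefore contributes at most $C(d^{-1/2}+k/d)$.

On $\mathcal E$, we have $\theta_0(\epsilon)\ge\sqrt{|\epsilon|^2-\xi^2}\ge\sqrt d-\zeta-2\xi^2/\sqrt d$. Hence

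$$(1-\theta(\epsilon))_+\le(\zeta+4)/\sqrt d+2\xi^2/d.$$

For the second integrand, choose $j$ with $|x-y_j|\le1$. Let $z'\in z+B$ be a point where $\theta_0$ is differentiable. Then $z'=(1-t)y_j+t\epsilon+w$ with $|w|\le2$. Let $\mathbb Ry_i$ be a nearest line to $z'$, and let $Q$ project onto its orthogonal complement. On $\mathcal E$,

$$|Qz'|\ge|(I-P_{ij})z'|\ge t(|\epsilon|-\xi)-2\ge t\sqrt d/4,$$

and $\nabla\theta_0(z')=Qz'/|Qz'|$. Because $Qy_j\in\operatorname{span}(y_i,y_j)$,

$$-Qz'\cdot y_j\le-(1-t)|Qy_j|^2+(t\xi+2)|Qy_j|\le\frac{(t\xi+2)^2}{4(1-t)}.$$

It follows that

$$\nabla\theta_0(z')\cdot v\le|\epsilon|+1+\frac{2\xi^2+8/t}{(1-t)\sqrt d}.$$

Averaging over $z'$ gives

$$(\nabla\theta(z)\cdot v-1)_+\le\frac{\zeta+1}{\sqrt d}+\frac{2\xi^2+8/t}{(1-t)d}.$$

Integrating over $\mathcal E$, we conclude that

$$\Delta_1\le C\Big(\frac1{\sqrt d}+\frac kd\log\frac{ed}k+\frac{\log d}{d}\Big).$$

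Theorem 1 completes the proof. ∎

## Appendix C. Proof of the Lower Bound

Put $a_K=\sqrt d/\mathbb E\|\epsilon\|_K$, so that $1\le a_K\le2\sqrt d$. We must find $\mu$ on $K$ with $W_1(\mu'_N,\mu)\ge ca_K$.

### C.1 A Single Data Point

Let $\mu=\delta_0$. The logarithmic derivative of (6) is now at most $-1$ for $\ell\ge\sqrt d+1$. So $R(z)$ is a nonnegative multiple of $z$, with $|R(z)|\le\max(|z|,\sqrt d+1)+1$.

By the central limit theorem, $\sqrt d+10\le|x_0|\le2\sqrt d$ with probability at least $c$. On this event, each step has length at most $3h\sqrt d\le1$. Suppose $j\le N$ is the first index with $|x'_j|\le\sqrt d+1$. Then $jh\ge3/\sqrt d$ and $|x'_j|\ge\sqrt d$. Afterwards the radius stays at most $\sqrt d+1$, so

$$|x'_N|\ge\sqrt d-(\sqrt d+2)(1-3/\sqrt d)\ge1.$$

The same conclusion is clear if there is no such $j$. Hence $W_1(\mu'_N,\delta_0)\ge c$.

### C.2 A Point Inside a Sphere

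Let $w,\eta\in(0,1/10)$ be absolute constants to be chosen. The constants $C$ below do not depend on them. If $a_K\le\eta^{-3}$, Appendix C.1 suffices. Otherwise, put

$$a=\eta a_K\ge\eta^{-2},\qquad\sigma=a/\sqrt d\le2\eta.$$

Note that $d^{-1/2}\le\eta\sigma$.

Let $\omega$ be the uniform distribution on the sphere of radius $a$. Then $\int\|x\|_K\,d\omega=a\,\mathbb E\|\epsilon\|_K/\mathbb E|\epsilon|\le2\eta$, so $\omega(K^c)\le2\eta$. Define

$$\mu=w\delta_0+(1-w)\,\omega(\cdot\mid K),\qquad\mu^\circ=w\delta_0+(1-w)\,\omega.$$

The measure $|\mu-\mu^\circ|$ has mass at most $4\eta$. We show that the sampler for $\mu$ reaches the sphere too late to approach the origin.

We use Appendix A with $S=aB$ and $r=1$, so $\beta\le1/d$. The law of $|z|$ is the same under $\mu$ and $\mu^\circ$, because it depends only on the law of $|x|$. Let $\Theta$ be its distribution function, let $q=\Theta'$ on $(a,\infty)$, and set $\theta(z)=\Theta(|z|)$.

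**The Radial Density.** Fix $\epsilon$ and $x\in aB$. The function $t\mapsto|x+tv|$ is convex and starts at a value at most $a$. It is therefore strictly increasing once it exceeds $a$. Let $b\le a$ be the distance from the origin to the line $x+\mathbb Rv$. Given $(x,\epsilon)$, the density of $|z|$ on $(a,\infty)$ is

$$q_{x,\epsilon}(\rho)=\frac{1_{\{\rho<|\epsilon|\}}}{|v|\sqrt{1-b^2/\rho^2}},\qquad\text{and}\qquad q=\mathbb Eq_{x,\epsilon}.$$

Compare it with $q_*=d^{-1/2}1_{(a,\sqrt d)}$. Both have mass at most one, and both are at least $1/(\sqrt d+\zeta+a)$ on $(a,\sqrt d-\zeta)$. Hence $\|q_{x,\epsilon}-q_*\|_1\le4(\zeta+a)/\sqrt d$. Averaging gives $\|q-q_*\|_1\le C\sigma$, and then

$$\sup_{|x|\le a}\mathbb E_\epsilon\|q-q_{x,\epsilon}\|_1\le C\sigma.\tag{9}$$

For $\rho\ge a+1/2$, we have $1-b^2/\rho^2\ge1/(3a)$, so $q(\rho)\le\sqrt{3a}\,\mathbb E|v|^{-1}\le C$. Writing $q(\rho)=\rho^{d-1}\int_{|u|=1}p(\rho u)\,du$ and using Lemma 1 gives $|q'|\le Cd$ on $[a+1/2,14\sqrt d]$. The Hessian of $\theta$ has eigenvalues $q'$ and $q/\rho$. Thus $\theta$ satisfies (3) on $G^+$.

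**The Rate of the Clock.** The effective target of $\mu^\circ$ is radial, say $R^\circ(z)=V(|z|)z/|z|$. Identity (4) with radial test functions gives $q(\rho)V(\rho)=\mathbb P(|\epsilon|>\rho)$ for $\rho>a$. So $\nabla\theta\cdot R^\circ\le1$ outside $aB$.

For $|z|>a$, define

$$L_x(z)=\int_0^1\Big(\nabla\theta(z)\cdot\frac{z-x}t-1\Big)\varphi_{x,t}(z)\,dt.$$

Then $\int L_x\,d\mu=(\nabla\theta\cdot R-1)p$, while $\int L_x\,d\mu^\circ\le0$. Along a training path, $\nabla\theta(z)\cdot v=q(|z|)/q_{x,\epsilon}(|z|)$. Changing variables from $t$ to $|z|$ therefore gives

$$\int_{|z|>a}|L_x(z)|\,dz\le\mathbb E_\epsilon\|q-q_{x,\epsilon}\|_1.$$

By (9),

$$\Gamma(\theta)\le\int\!\!\int_{|z|>a}|L_x(z)|\,dz\;d|\mu-\mu^\circ|(x)\le C\eta\sigma.$$

**The Clock on Noise.** For an independent copy $\epsilon'$ of $\epsilon$, we have $\mathbb E(1-\theta(\epsilon'))=\mathbb P(|z|>|\epsilon'|)$. Now $|z|\le|\epsilon|-(1-t)(|\epsilon|-a)$, and $|\epsilon|-a\ge\sqrt d/4$ outside an event of probability $C/d$. Off that event, $|z|>|\epsilon'|$ forces $1-t\le4\big||\epsilon|-|\epsilon'|\big|/\sqrt d$. Hence

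$$\mathbb E(1-\theta(\epsilon))_+\le C/\sqrt d\le C\eta\sigma.$$

**The Clock near the Data.** On $S+B$, we have $\theta\le\tau:=\mathbb P(|z|\le a+1)$. Given $x=0$, this probability is at most $(a+1)\mathbb E|\epsilon|^{-1}\le C\sigma$. Given $|x|=a$, the inequality $|x+tv|\le a+1$ implies

$$t\le\frac{2|x\cdot v|}{|v|^2}+\frac{\sqrt{3a}}{|v|}.$$

Since $\mathbb E_\epsilon(x\cdot v)^2\le2a^4$, Cauchy–Schwarz bounds the probability by $C(a^2/d+\sqrt{a/d})\le C\eta\sigma$. Thus $\tau\le C(w+\eta)\sigma$.

**Conclusion.** Lemma 3 now gives $\mathbb E(1-hT-\tau)_+\le C\eta\sigma$. Choose $w$ small, and then $\eta$ small in terms of $w$. Then $\tau\le\sigma/100$ and, by Markov's inequality,

$$\mathbb P(1-hT>\sigma/50)\le100C\eta\le w/2.$$

Outside this event, $T\ge1$. So $|x_0|\le2\sqrt d$ and $x'_{T-1}\in G$, which gives $|x'_T|\ge a$. Consequently,

$$|x'_N|\ge a-17\sqrt d\,\sigma/50\ge a/2.$$

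The 1-Lipschitz function $(a/2-|z|)_+$ has mean $wa/2$ under $\mu$ and at most $wa/4$ under $\mu'_N$. Therefore $W_1(\mu'_N,\mu)\ge w\eta a_K/4$. This completes the proof of Theorem 3. ∎

## Appendix D. The Noise-Conditional Sampler

The last step of the conditional sampler outputs a posterior mean of $x$, so $|x_N|\le\sqrt d$. We may thus assume $N\ge16d^2$, since otherwise Proposition 1 is immediate. Let $t_*$ be the smallest grid time that is at least $d/\sqrt N$. Then $t_*\le2d/\sqrt N\le1/2$.

**One Step.** Given $(z,t)$, let $\bar x$ and $\bar\epsilon$ be the posterior means, and let $\Sigma$ be the posterior covariance of $x$. The density of $z$ given $t$ is $p_t=(2\pi t^2)^{-d/2}e^{-U_t}$, where

$$U_t(z)=-\log\int e^{-|z-(1-t)x|^2/(2t^2)}\,d\mu(x).$$

For $t'=t-h>0$, put $s=(1-t)/t$, $s'=(1-t')/t'$ and $\delta=s'-s=h/(tt')$. The Euler map is

$$\Phi_t(z)=(t'/t)z+(h/t)\bar x=t'\bar\epsilon+(1-t')\bar x.$$

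Since $\nabla\bar x=s\Sigma/t$, its Jacobian is $(t'/t)(I+\delta s\Sigma)$. This is positive definite, so $\Phi_t$ is injective. Moreover,

$$\frac{z-(1-t)x}{t}=\bar\epsilon+s(\bar x-x),\qquad\frac{\Phi_t(z)-(1-t')x}{t'}=\bar\epsilon+s'(\bar x-x).$$

Jensen's inequality under the posterior gives

$$U_{t'}(\Phi_t(z))\le U_t(z)+\tfrac12(s'^2-s^2)\operatorname{tr}\Sigma.\tag{10}$$

**Steps down to $t_*$.** Let $J=(p_{t'}\circ\Phi_t)\det\nabla\Phi_t/p_t$. By (10) and $\log(1+u)\ge u-u^2/2$ for $u\ge0$,

$$\log J\ge-\tfrac12\delta^2\operatorname{tr}\Sigma\,(1+s^2\operatorname{tr}\Sigma).$$

We have $\operatorname{tr}\Sigma\le t^2\mathbb E[|v|^2\mid z,t]$, since $x=z-tv$. Also $s^2\operatorname{tr}\Sigma\le\mathbb E[|\epsilon|^2\mid z,t]$. Hence

$$\operatorname{TV}\big((\Phi_t)_\#p_t,\,p_{t'}\big)\le\int(1-J)_+\,p_t\le Ch^2d^2/t'^2.$$

Summing over steps, the sampler at time $t_*$ is within $Chd^2/t_*\le Cd/\sqrt N$ of $p_{t_*}$ in total variation. As outputs lie in $\sqrt d\,B$, restarting from $z\sim p_{t_*}$ changes the output law by at most $Cd^{3/2}/\sqrt N$ in $W_1$.

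**The Remaining Steps.** The relative entropy of the posterior with respect to $\mu$ equals $U_t-\frac12\mathbb E[|\epsilon|^2\mid z,t]$ and is nonnegative. Thus

$$|\bar\epsilon|^2+s^2\operatorname{tr}\Sigma\le2U_t.$$

With (10), this gives $U_{t'}\circ\Phi_t\le(s'/s)^2U_t$ for $t\le t_*$. Along the trajectory restarted from $z$, it follows that $|\bar\epsilon|\le2(t_*/t)\sqrt{2U_{t_*}(z)}$ at time $t$. Since $R(\cdot|t)=\bar\epsilon-\bar x$, the total remaining movement is at most

$$t_*\sqrt d+2t_*(1+\log N)\sqrt{2U_{t_*}(z)}.$$

Because $\mathbb E|z|^2\le d$, the differential entropy of $p_{t_*}$ is at most $\frac d2\log(2\pi e)$. So $\mathbb EU_{t_*}(z)\le\frac d2\log(e/t_*^2)\le Cd\log N$. Finally, $W_1(p_{t_*},\mu)\le2t_*\sqrt d$. Adding these errors proves Proposition 1. ∎

## Appendix E. Disagreement under a Shared Seed

The bound $W_1(\mu_N,\mu'_N)\le C$ follows from Theorem 4(b) and Proposition 1. For the lower bound, write $y=(1,\dots,1)$ and $\mathbf e=y/\sqrt d$. Take $S=\{0,y\}$ and $r=1$. Define $H(z)=y$ if $\mathbf e\cdot z>0$, and $H(z)=0$ otherwise.

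**The Conditional Output.** The posterior mean of $x$ is a multiple of $\mathbf e$ whose coefficient is a nondecreasing function of $\mathbf e\cdot z$. By (2), $x_N$ is then a multiple of $\mathbf e$ whose coefficient is a nondecreasing function of $\mathbf e\cdot x_0$. So is $H(x_0)$, which has law $\mu$. Monotone couplings on a line are optimal, and therefore

$$\mathbb E|x_N-H(x_0)|=W_1(\mu_N,\mu)\le C.$$

It remains to show that $g(z)=|\Phi^N(z)-H(z)|$ satisfies $\mathbb Eg(x_0)\ge c\sqrt d$.

**The Field on Typical Seeds.** Let $A=\{|\mathbf e\cdot z|\le2,\ \big||z|-\sqrt d\big|\le2\}$, and fix $z\in A$. For $t=1-u/\sqrt d$ with $u\in[0,1]$,

$$\log\frac{\varphi_{y,t}(z)}{\varphi(z)}=-d\log t-\frac{|z|^2}2(t^{-2}-1)+\frac{u\,\mathbf e\cdot z-u^2/2}{t^2}=O(1),$$

because the first two terms equal $u\sqrt d+O(1)$ and $-u\sqrt d+O(1)$. Hence $\int_0^1\varphi_{y,t}(z)\,dt\ge c\varphi(z)/\sqrt d$.

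Conversely, for $x\in S$ we have $|z-(1-t)x|^2\ge\rho^2:=|z|^2-4$, and $\rho^2=d+O(\sqrt d)$. Substituting $1/t=1+u$ gives

$$p(z)\le C\varphi(z)\int_0^\infty e^{(d-\rho^2)u-\rho^2u^2/2}\,du\le C\varphi(z)/\sqrt d.\tag{11}$$

Thus $\mathbb P(x=y\mid z)\ge c$ on $A$. Also $\operatorname{dist}(z,S)\ge\sqrt d-2$, so $\mathbb E[1/t\mid z]\le C$ by Lemma 1. For an absolute constant $c_1\in(0,1)$, we obtain

$$-\mathbf e\cdot R(z)=\mathbb E\Big[\frac{\mathbf e\cdot x-\mathbf e\cdot z}t\,\Big|\,z\Big]\ge c_1\sqrt d\qquad\text{on }A.\tag{12}$$

**Crossing the Decision Boundary.** Let $j=\lfloor N/(34\sqrt d)\rfloor$ and

$$A_0=\big\{-c_1/34<\mathbf e\cdot z<0,\quad\big||z|-\sqrt d\big|\le1\big\}.$$

We have $\mathbb P(x_0\in A_0)\ge c$, by the central limit theorem and the independence of $\mathbf e\cdot x_0$ from the orthogonal component.

From $x_0\in A_0$, the first $2j$ steps have total length at most one. Hence $x'_i\in A$ and $i<T$ for all $i\le2j$. By (12), $H(x_0)=0$ and $H(x'_i)=y$ for $j<i\le2j$. On the other hand, continuing the iteration beyond step $N$ and using (7),

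$$|\Phi^N(x_0)-\Phi^N(x'_i)|=|x'_N-x'_{N+i}|\le C.$$

So $g(x_0)+g(x'_i)\ge\sqrt d-C$ for these $i$. Average over $i$ and integrate over $x_0\in A_0$. Lemma 2, (11) and $jh\ge c/\sqrt d$ give

$$c(\sqrt d-C)\le\mathbb Eg(x_0)+\frac1{jh}\int_Ag\,d\nu\le C\,\mathbb Eg(x_0).$$

This proves Theorem 5. ∎
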